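# TRANSPARENT LOCATION MODELS FOR A GIVEN KERNEL: EXISTENCE, AND CLASSIFICATION FOR LOG-CONCAVE KERNELS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel is transparent for a model if smoothing both the data and the model with it leaves the likelihood equations unchanged. We fix the kernel and ask for the models. Every kernel on $\mathbb R^d$ with finite entropy and a finite logarithmic moment is shown to be transparent for a continuum of location models. For log-concave kernels on the line, including the uniform, Epanechnikov, Laplace and logistic kernels, all such models are determined. There is exactly one for each $c\in(0,1)$, where $c$ is the fraction of Fisher information retained by the smoothed density. It is log-concave, and it uniquely minimizes the entropy after smoothing minus $c$ times the entropy before smoothing. In contrast, a log-concave kernel is transparent for a regular location-scale family on the line only if the kernel and the family are both normal.

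*Key words and phrases:* Transparent kernels, $MLE^*$, minimum disparity, log-concavity, minimum output entropy, maximal correlation.

## 1. Introduction and overview

Basu and Lindsay (1994) proposed applying one kernel to both the data and the model before minimizing a disparity. Their regular minimum disparity estimators are asymptotically equivalent, at the model, to a smoothed maximum likelihood estimator, the $MLE^*$. They called a kernel *transparent* when the $MLE^*$ and the ordinary $MLE$ have equivalent score equations, so that a fixed bandwidth costs no efficiency. Their main example is the normal kernel in the normal model. Ghosh and Basu (2014) extended the notion to $S$-divergences, and Al Mohamad (2015) pointed to the difficulty of finding a transparent kernel for a given model.

These authors start from the model. In practice the kernel comes from a short list, and it is natural to start from the kernel instead. For which models, if any, is the Epanechnikov kernel transparent? For location models this question has two rather unexpected answers.

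- Transparency is common. Under two mild integrability conditions, every kernel in every dimension is transparent for a continuum of models.
- For a log-concave kernel on the line the models can be listed completely. They form a one-parameter family, and each is the unique extremal density of a sharp entropy inequality. No shape, moment or smoothness condition on the model is assumed.

The inequality concerns the least entropy at the output of a noisy channel. Witsenhausen (1974) studied this problem for finite alphabets, and Anantharam et al. (2013) discuss its relation to maximal correlation. For normal noise it is solved by the entropy power inequality (Stam (1959)). We know of no earlier proof of uniqueness or log-concavity of the minimizer for general log-concave noise.

The closest analytic work concerns power-type convolution equations. Kalachev and Sadov (2017) proved that convolution operators between $L_p$ spaces have maximizers, and raised the question of uniqueness. Lu (2026) obtained uniqueness and log-concavity for the kernels arising from the radial Hardy–Littlewood–Sobolev inequality, by recognizing the translation mode as the second eigenfunction of a compact operator. We use a related idea for a logarithmic equation. Here the kernel may have jumps and compact support, and no compactness of the operator is assumed.

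Section 2 reduces transparency to an integral equation. Section 3 proves existence and Section 4 gives the classification. Section 5 describes the tails of the models, and Section 6 shows what is special about the normal. Some further issues are collected in Section 7.

## 2. Transparency in location models

Consider the model $f(x-\theta)$ on $\mathbb R^d$ and a kernel density $k$, into which the bandwidth is absorbed. Let $X\sim f$ and $Z\sim k$ be independent, and put
$$Y=X+Z,\qquad g=f*k,\qquad V=-\log f,\qquad W=-\log g .$$
Write $H(f)=-\int f\log f$ for entropy and $I(f)$ for Fisher information. We assume throughout that
$$\int k\log^+k<\infty,\qquad E\log(1+|Z|)<\infty. \tag{2.1}$$
Comparison with the density $w(y)\propto(1+|y|)^{-d-1}$ shows that $H(k)$ is then finite.

At $\theta=0$ the $MLE$ score is $\nabla V(x)$ and the $MLE^*$ score is $E\nabla W(x+Z)$. Equation (3.2) of Basu and Lindsay (1994) requires
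$$E\nabla W(x+Z)=C\,\nabla V(x) \tag{2.2}$$
for a nonsingular matrix $C$. We work with the integrated form, for scalar $C$.

DEFINITION. The kernel $k$ is *transparent for $f$ with constant* $c\ne0$ if $f>0$ almost everywhere and, for some $b$,
$$E\,W(x+Z)=c\,V(x)+b\quad\text{for almost every }x. \tag{2.3}$$

We always take the version of $f$ for which (2.3) holds everywhere. Lemma 4.1 shows that (2.2) and (2.3) agree for log-concave kernels on the line. Since $V$ is not constant, $f$ determines $c$.

Let $f^*$ be the kernel density estimate from $X_1,\dots,X_n$. Under (2.3) the likelihood disparity is
$$\int f^*(y)\log\frac{f^*(y)}{g(y-\theta)}\,dy=-H(f^*)+b-\frac cn\sum_{i=1}^n\log f(X_i-\theta).$$
Thus, for $c>0$, the $MLE^*$ and the $MLE$ coincide in every sample.

Two examples can be checked directly. The $N(0,h^2)$ kernel is transparent for $N(0,\sigma^2)$, with $c=\sigma^2/(\sigma^2+h^2)$. Next, let $e^X$ be gamma with shape $r+s$, and let $e^Z$ be beta$(r,s)$. Then $e^Y$ is gamma with shape $r$. Up to constants $V(x)=e^x-(r+s)x$ and $W(y)=e^y-ry$, and (2.3) holds with $c=r/(r+s)$.

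## 3. Existence of transparent models

For a nonnegative integrable function $g$ define
$$Gg(x)=\exp E\log g(x+Z)=\exp\{-H(k)-D(k_x\|g)\},$$
where $k_x=k(\cdot-x)$ and $D(k_x\|g)=\int k_x\log(k_x/g)$. This is the nonlinear smoother of Eggermont and LaRiccia (1995). It is increasing and homogeneous of degree one. For a density $g$, Jensen's inequality gives
$$Gg\le e^{-H(k)},\qquad Gg(x)\le Eg(x+Z),\qquad \int Gg\le1. \tag{3.1}$$

Fix $c\in(0,1)$ and put $p=1/c$. Let $Q(g)=\int(Gg)^p$, and let $M$ be the supremum of $Q$ over densities. Then $M<\infty$ by (3.1), and $M\ge Q(w)>0$. By homogeneity $Q(g)\le M(\int g)^p$ for all $g$. The first lemma is a short concentration-compactness argument in the manner of Lions (1984).

LEMMA 3.1. *The supremum $M$ is attained.*

PROOF. Let $g_n$ be a maximizing sequence. By (3.1), $Q(g_n)\le(\sup Gg_n)^{p-1}$. After translations we may therefore assume that $Gg_n(0)$ is bounded away from zero. Pass to a subsequence converging vaguely to a measure $\mu$ of mass $m\le1$. Let $g$ be the density of its absolutely continuous part, and put $m_0=\int g$. Relative entropy is weakly lower semicontinuous on the one-point compactification of $\mathbb R^d$, and the singular part of the limit does not affect $D(k_x\|\cdot)$. Hence $\limsup Gg_n\le Gg$ pointwise. In particular $m_0>0$.

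Let $B_r$ be the open ball of radius $r$ about the origin. By (3.1) and Fatou's lemma, $\limsup\int_{B_R}(Gg_n)^p\le Q(g)$. For $r<R$ and $0<\epsilon<1$, let $\bar g_n$ equal $\epsilon g_n$ on $B_r$ and $g_n$ elsewhere. For $x\notin B_R$,
$$Gg_n(x)=\epsilon^{-P(x+Z\in B_r)}G\bar g_n(x)\le\epsilon^{-P(|Z|\ge R-r)}G\bar g_n(x).$$
Therefore
$$M\le Q(g)+\epsilon^{-pP(|Z|\ge R-r)}M\{1-(1-\epsilon)\mu(B_r)\}^p .$$
Let $R\to\infty$, then $r\to\infty$ and $\epsilon\to0$. We obtain
$$M\le Q(g)+M(1-m)^p\le M\{m_0^p+(1-m_0)^p\}.$$
Since $p>1$ and $m_0>0$, this forces $m_0=m=1$ and $Q(g)=M$. □

THEOREM 3.1. *Assume (2.1). For every $c\in(0,1)$ there is a bounded density $f$ on $\mathbb R^d$ for which $k$ is transparent with constant $c$. One may take $f=(Gg)^p/M$, where $g$ is any density maximizing $Q$.*

PROOF. For bounded $\phi$ and small $|t|$,
$$Q(g(1+t\phi))=M\int f(x)\exp\{pE\log(1+t\phi(x+Z))\}\,dx\le M\Big(1+t\int g\phi\Big)^p,$$
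with equality at $t=0$. Differentiating at zero gives $\int(f*k)\phi=\int g\phi$. Hence $g=f*k$, and (2.3) follows from the definition of $f$.

It remains to show that $f>0$ almost everywhere. Let $N=\{g=0\}$ and $\delta(x)=P(x+Z\in N)$. The function $\delta$ is continuous and vanishes wherever $f>0$. As $\epsilon\downarrow0$, the ratio $\log(g+\epsilon w)/\log(1/\epsilon)$ tends to $-1_N$ and is eventually bounded below by $-1-\log^-w$. Fatou's lemma gives
$$G(g+\epsilon w)(x)\ge\epsilon^{\delta(x)+o(1)}.$$
So $\epsilon^{-1}\{G(g+\epsilon w)\}^p\to\infty$ on the set $A=\{f=0,\ \delta<c\}$. On the other hand
$$M+\int_A\{G(g+\epsilon w)\}^p\le Q(g+\epsilon w)\le M(1+\epsilon)^p .$$
By Fatou's lemma again, $A$ is null. The open set $\{0<\delta<c\}$ lies in $A$ and is therefore empty. By connectedness $\delta\equiv0$, so that $A=\{f=0\}$. □

The construction has an interpretation in terms of
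$$\Phi_c(f)=H(f*k)-cH(f).$$

PROPOSITION 3.1. *Every density $f$ of finite entropy satisfies $\Phi_c(f)\ge-c\log M$. Equality holds if and only if $f$ is one of the densities constructed in Theorem 3.1.*

PROOF. Put $g=f*k$. By convexity $\int g\log^+g<\infty$, so Fubini's theorem gives $\int f\log Gg=-H(g)$. By Jensen's inequality
$$H(f)-pH(g)=\int f\log\frac{(Gg)^p}{f}\le\log Q(g)\le\log M.$$
Equality holds throughout exactly when $f\propto(Gg)^p$ and $Q(g)=M$. □

## 4. Classification for log-concave kernels

In this section $d=1$ and $k$ is log-concave. Let $J$ be the interior of its support. Such a kernel is bounded and unimodal, is continuous on $J$, and has exponential tails. Its distributional derivative $dk$ is a finite signed measure.

### 4.1 *Regularity*

LEMMA 4.1. *Let $k$ be transparent for $f$ with constant $c$. Then $0<c<1$, and $f$ is positive and locally absolutely continuous, with*
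$$E\,W'(x+Z)=cV'(x)\quad\text{a.e.} \tag{4.1}$$
*Moreover $H(f)$, $H(g)$ and $I(f)$ are finite. Conversely, for a positive and locally absolutely continuous $f$, (4.1) implies (2.3).*

PROOF. *Step 1: differentiation.* The function $W$ is continuous and bounded below, so $cV$ is bounded below. If $c<0$, then $f$ would be bounded away from zero. Hence $c>0$ and $f$ is bounded.

If $m$ is a mode of $k$ and $x_0<x<x_1$, then
$$k_x\le k_{x_0}+k_{x_1}+\|k\|_\infty1_{[x_0+m,\,x_1+m]}.$$
Since $EW(x+Z)$ is finite almost everywhere, dominated convergence makes it finite and continuous everywhere. So $f$ is positive and continuous.

Next, $g'=f*dk$ is integrable, and $\int f(x)E|W'(x+Z)|\,dx=\int|g'|$. Thus $E|W'(x+Z)|$ is locally integrable, and Fubini's theorem gives
$$E\{W(x_1+Z)-W(x_0+Z)\}=\int_{x_0}^{x_1}EW'(x+Z)\,dx. \tag{4.2}$$
This proves local absolute continuity and (4.1), and shows that $f'$ is integrable. Consequently
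$$W'(y)=E[V'(X)\mid Y=y],\qquad g''=f'*dk\in L^1. \tag{4.3}$$

For the converse, (4.2) holds for any positive continuous $f$, so it suffices to show that $EW(Z)<\infty$. By unimodality $P(|Z-y|\le2)\ge\kappa k(y)$ for some $\kappa>0$. Hence $g\ge\kappa k\min_{[-2,2]}f$, which is enough.

*Step 2: $c<1$.* Let $\Psi(t)=\sqrt{1+t^2}$. By (4.1) and (4.3),
$$E\Psi(cV'(X))\le E\Psi(W'(Y))\le E\Psi(V'(X))<\infty.$$
If $c\ge1$, equality holds throughout, and $V'(X)=W'(Y)$ almost surely. Then $V'$ is a.e. constant on $y-J$ for almost every $y$, and so on the whole line. This is impossible for a density.

*Step 3: decay.* Let $Z'$ be an independent copy of $Z$. By (2.3) and (3.1),
$$f(x)\le C\{Eg(x+Z)\}^{1/c},\qquad Eg(x+Z)=Ef(x+Z-Z').$$
Choose $\eta>0$ with $A=(Ee^{\eta|Z|})^2<\infty$. Since $1/c>1$ and $g$ vanishes at infinity, there is an $L$ such that $f(x)\le(2A)^{-1}Ef(x+Z-Z')$ for $|x|\ge L$. The finite numbers $s_n=\sup_xf(x)\min(e^{\eta|x|},n)$ then satisfy
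$$s_n\le\max(e^{\eta L}\|f\|_\infty,\ s_n/2).$$
So $f$, and hence $g$, is $O(e^{-\eta|x|})$. Both entropies are finite.

*Step 4: Fisher information.* We use a maximal-function form of the inequality of Glaeser (1963); compare Maz'ya and Shaposhnikova (1999). Put
$$\omega(y)=\sup_{0<s\le1}s^{-1}\int_{y-s}^{y+s}|g''|.$$
Since $g\ge0$, Taylor's formula gives $s|g'|\le g+s^2\omega/2$ for $0<s\le1$. Taking $s=2g/|g'|$ where $|g'|\ge2g$, we find
$$gW'^2\le2\omega+4g. \tag{4.4}$$
Let $I_j=[j,j+1]$. By the weak type maximal inequality, $\int_{I_j}\omega^{3/4}$ is bounded in $j$. With Step 3 this yields
$$E|W'(Y)|^{3/2}=\int g^{1/4}(gW'^2)^{3/4}<\infty.$$
By (4.1), $E|V'(X)|^{3/2}<\infty$, and so $\|f'\|_{L^{3/2}(I_j)}\le C(\sup_{I_j}f)^{1/3}$. Thus $f'$ has finite norm $\sum_j\|\cdot\|_{L^{3/2}(I_j)}$. A translation changes this norm by at most a factor two, so it is also finite for $g''=f'*dk$. By the $L^{3/2}$ maximal inequality $\omega$ is integrable. Now (4.4) gives $I(g)<\infty$, and (4.1) gives $I(f)\le I(g)/c^2$. □

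### 4.2 *Log-concavity*

On $L^2(f)$, with inner product $\langle\cdot,\cdot\rangle$, define
$$Tu(x)=E[\,E\{u(X)\mid Y\}\mid X=x\,].$$
This is a self-adjoint nonnegative contraction. Its norm on the space $L_0^2$ of centered functions is the squared maximal correlation of $X$ and $Y$. By (4.3), equation (4.1) says that $TV'=cV'$.

It is known that positive dependence produces monotone leading eigenfunctions (Schriever (1983)). The point here is that $V'$ has a positive inner product with every increasing function, and this forces it to be the leading one. Let $F_y$ be the conditional distribution function of $X$ given $Y=y$.

LEMMA 4.2. *Let $f$ be positive and locally absolutely continuous, with $I(f)<\infty$. Let $u\in L^2(f)$ be nondecreasing.*

(i) *If $y<y'$, then $F_y\ge F_{y'}$, with strict inequality on $y-J$.*

(ii) *$Tu$ is nondecreasing and locally absolutely continuous. Its derivative has a version that is positive on $\operatorname{supp}(du)+J-J$.*

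(iii) $\langle u,V'\rangle=\int f\,du$.

PROOF. The ratio $k(y'-x)/k(y-x)$ is nondecreasing in $x$ by log-concavity, and is not constant because $k$ is integrable. The difference of the two conditional densities therefore changes sign once. It is positive near the left end of their joint support and negative near the right end. This gives (i).

Put $\psi(y)=E[u(X)\mid Y=y]$. Then
$$\psi(y')-\psi(y)=\int(F_y-F_{y'})\,du,$$
so $\psi$ is nondecreasing and $\operatorname{supp}(d\psi)\supset\operatorname{supp}(du)+J$. Since $Tu(x)=E\psi(x+Z)$, the measure $d(Tu)$ has density $\int k(y-x)\,d\psi(y)$. This gives (ii).

For (iii), write $u(x)-u(0)$ as an integral of $du$ and use $f(t)=\int_t^\infty V'f=-\int_{-\infty}^tV'f$. The Cauchy–Schwarz inequality justifies the change in the order of integration. □

LEMMA 4.3. *Let $k$ be transparent for $f$ with constant $c$. Then $V'$ is continuous and strictly increasing. The norm of $T$ on $L^2_0$ is $c$, and the corresponding eigenspace is spanned by $V'$.*

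PROOF. Let $\mathcal B$ be the space of differences of nondecreasing functions in $L_0^2$, and put $\|u\|_{\mathcal B}=\int f\,|du|$. The centered Jordan components of a member of $\mathcal B$ again lie in $L^2_0$. For nondecreasing $u$, Lemma 4.2 gives
$$\int f\,d(Tu)=\langle Tu,V'\rangle=c\langle u,V'\rangle=c\int f\,du. \tag{4.5}$$
Hence $\|Tu\|_{\mathcal B}\le c\|u\|_{\mathcal B}$ on $\mathcal B$.

Let $u$ be centered, continuously differentiable and compactly supported. The function $\phi(x)=\int_x^\infty uf$ has compact support, so $|\phi|\le Cf$. Thus
$$\langle T^nu,u\rangle=\int\phi\,d(T^nu)\le Cc^n\|u\|_{\mathcal B}.$$
The spectral measure of $u$ is therefore carried by $[0,c]$. Such functions are dense in $L^2_0$, so the norm of $T$ there is $c$. It follows that $(T/c)^n$ converges strongly on $L_0^2$ to the projection $\Pi$ onto the eigenspace of $c$. The nondecreasing functions form a closed cone, so $\Pi\mathcal B\subset\mathcal B$.

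Suppose that $v\in\mathcal B$ and $Tv=cv$. Let $v=v_1-v_2$ be its Jordan decomposition. Then $c\,dv=d(Tv_1)-d(Tv_2)$, and by (4.5)
$$\|Tv_1\|_{\mathcal B}+\|Tv_2\|_{\mathcal B}=\|cv\|_{\mathcal B}.$$
There is thus no cancellation between the two measures, and uniqueness of the Jordan decomposition gives $Tv_i=cv_i$.

If $v_i\ne0$, Lemma 4.2(ii) shows that the closed set $S=\operatorname{supp}(dv_i)$ contains $S+J-J$. Since $J-J$ is a neighborhood of zero, $S=\mathbb R$, and $dv_i$ has a positive density everywhere. As $dv_1$ and $dv_2$ are mutually singular, one of them vanishes. So a nonzero $v$ is continuous and strictly monotone, and $\langle v,V'\rangle\ne0$.

The functional $\langle\cdot,V'\rangle$ is therefore injective on $\Pi\mathcal B$, which must have dimension at most one. Being dense in the eigenspace, $\Pi\mathcal B$ is the whole eigenspace and contains $V'$. Finally, $V'$ increases because $\int f\,dV'=I(f)>0$. □

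### 4.3 *Uniqueness*

We compare two solutions by a monotone change of variables, as in the proof of the entropy power inequality by Rioul (2017). That proof uses a constant weight supplied by the normal distribution. Here the weight is random, and transparency says exactly that its conditional mean is $c$.

LEMMA 4.4. *If $k$ is transparent for both $f$ and $\tilde f$ with the same constant $c$, then $\tilde f$ is a translate of $f$.*

PROOF. Define
$$R(x,y)=\int_{-\infty}^x\{W'(y)-V'(t)\}f(t)k(y-t)\,dt.$$
By (4.3) and the strict increase of $V'$, the function $R$ is positive on $O=\{(x,y):y-x\in J\}$ and zero elsewhere. By (4.1) and Fubini's theorem,
$$\int R(x,y)\,dy=(c-1)\int_{-\infty}^xV'f=(1-c)f(x). \tag{4.6}$$

From $g(y)F_y(x)=\int_{y-x}^\infty f(y-z)k(z)\,dz$ we see that $F_y(x)$ is continuously differentiable on $O$, with
$$g(y)\,\partial_xF_y(x)=f(x)k(y-x),\qquad g(y)\,\partial_yF_y(x)=R(x,y)-f(x)k(y-x).$$
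Let $\xi(y,u)$ be the $u$-quantile of $F_y$. The implicit function theorem gives $\partial_y\xi=\alpha(\xi,y)$, where
$$\alpha(x,y)=1-\frac{R(x,y)}{f(x)k(y-x)}.$$
We have $\alpha<1$ because $R>0$, and $\alpha\ge0$ by Lemma 4.2(i). By (4.6),
$$E[\alpha(X,Y)\mid X]=c. \tag{4.7}$$

The variable $U=F_Y(X)$ is uniform and independent of $Y$, and $X=\xi(Y,U)$. Let $\tau$ be the increasing map with $\tau(X)\sim\tilde f$. Then $\tau'=f/\tilde f(\tau)$, so that $E\log\tau'(X)=H(\tilde f)-H(f)$. Put
$$\Gamma_u(y)=\tau(\xi(y,u))+y-\xi(y,u).$$
The variable $\Gamma_U(Y)=\tau(X)+Z$ has density $\tilde g=\tilde f*k$, and $\Gamma_u'=\alpha\tau'+1-\alpha>0$. A change of variables for each fixed $u$ gives
$$E\{\tilde g(\Gamma_U(Y))\,\Gamma_U'(Y)/g(Y)\}\le1.$$
By Jensen's inequality, the concavity of the logarithm, and (4.7),
$$H(\tilde g)-H(g)\ge E\log\{\alpha\tau'(X)+1-\alpha\}\ge E\{\alpha\log\tau'(X)\}=c\{H(\tilde f)-H(f)\}. \tag{4.8}$$
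The two middle integrands are dominated by the integrable function $|\log\tau'(X)|$.

Thus $\Phi_c(\tilde f)\ge\Phi_c(f)$. Interchanging $f$ and $\tilde f$ shows that equality holds in (4.8). Given $X$, the event $0<\alpha<1$ has positive probability by (4.7). Strict concavity then forces $\tau'\equiv1$. □

THEOREM 4.1. *Let $k$ be a log-concave density on the line. For each $c\in(0,1)$ there is, up to translation, exactly one density $f_c$ for which $k$ is transparent with constant $c$. For no other constant is there such a density. Further:*

(i) *$f_c$ is positive, continuously differentiable and strictly log-concave, with finite Fisher information.*

(ii) *$I(f_c*k)=cI(f_c)$, and under $f_c$ the maximal correlation of $X$ and $X+Z$ is $\sqrt c$.*

(iii) *Every density $f$ of finite entropy satisfies*
$$H(f*k)-H(f_c*k)\ge c\{H(f)-H(f_c)\}, \tag{4.9}$$
*with equality only for translates of $f_c$.*

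PROOF. Existence is Theorem 3.1. The range of $c$, uniqueness and (i) follow from Lemmas 4.1, 4.3 and 4.4. For (ii), use Lemma 4.3 and $I(g)=\langle V',TV'\rangle$. By uniqueness, the densities constructed in Theorem 3.1 are the translates of $f_c$. They have finite entropy, so Proposition 3.1 gives (iii). □

In particular, the normal kernel is transparent only for normal location models, since these already supply every $c\in(0,1)$. The log-gamma example of Section 2 is the model $f_{r/(r+s)}$ of the log-beta kernel when $s\ge1$. If $k$ is symmetric, uniqueness shows that $f_c$ is symmetric about some point.

## 5. Tails and robustness

The kernel determines how the $MLE$ of a transparent model treats outliers. For a density $q$ let $\lambda(q)=\sup\{t:\int e^{tx}q(x)\,dx<\infty\}$. If $q$ is positive and log-concave, $\lambda(q)$ is the limit of $(-\log q)'$ at $+\infty$. We state the results for the right tail.

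PROPOSITION 5.1. *Let $k$ be log-concave on the line and let $V=-\log f_c$.*

(i) *$V'(x)\to\lambda(k)/c$ as $x\to\infty$, whether $\lambda(k)$ is finite or infinite.*

(ii) *If $a=\sup J<\infty$ and $\delta=a-EZ$, then $V(x)\ge C\,c^{-x/\delta}$ for some $C>0$ and all large $x$.*

PROOF. The convolution $g$ is log-concave (Ibragimov (1956)). Monotone convergence in (4.1) gives
$$c\lambda(f_c)=\lambda(g)=\min\{\lambda(f_c),\lambda(k)\}.$$
Since $0<c<1$ and $\lambda(f_c)>0$, this proves (i).

For (ii), $g(y)\le f_c(y-a)$ when $y$ is large. By (2.3) and the convexity of $W$,
$$cV(x)+b\ge W(x+EZ)\ge V(x-\delta)$$
for large $x$. So $V-b/(1-c)$ is eventually positive, and it grows by a factor of at least $1/c$ over each step of length $\delta$. □

For the Laplace and logistic kernels, then, every transparent location model has a bounded score. In these models the $MLE^*$ is the $MLE$ and also has a bounded influence function. For the uniform and Epanechnikov kernels the tails of every transparent location model are at least doubly exponentially light.

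## 6. Characterizations of the normal model

The models $f_c$ depend on the bandwidth. We now show that only the normal model escapes this dependence. Write $k_h$ for the density of $hZ$.

THEOREM 6.1. *Let $k$ be log-concave on the line.*

(i) *If $k_h$ is transparent for one density $f$ along a sequence $h\to0$, then $f$ is normal.*

(ii) *Let $f$ be positive and locally absolutely continuous, with $\int(1+x^2)V'^2f<\infty$. In the family $\sigma^{-1}f((x-\mu)/\sigma)$, the $MLE^*$ score is a nonsingular linear transformation of the $MLE$ score at every $(\mu,\sigma)$ if and only if $f$ and $k$ are both normal.*

PROOF. Translating $k$ does not affect transparency, so assume $EZ=0$. Put $v=\operatorname{Var}Z$.

(i) Let $\rho^2$ be the variance of the normal law with entropy $H(f)$. Apply (4.9) with this normal law as competitor. As the normal maximizes entropy for a given variance,
$$H(f*k_h)-H(f)\le\tfrac12\log(1+h^2v/\rho^2).$$
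The left side is the mutual information of $Z$ and $Y_h=X+hZ$. Let $s$ be smooth with compact support and let $Z'$ be an independent copy of $Z$. By the variational formula for relative entropy, the mutual information is at least
$$hE\{Zs(Y_h)\}-\log Ee^{hZ's(Y_h)}=h^2v\{Es'(X)-\tfrac12Es^2(X)\}+o(h^2).$$
Since $Es'(X)=\langle s,V'\rangle$, the supremum over $s$ of the expression in braces is $I(f)/2$. Hence $\rho^2I(f)\le1$. Stam's (1959) inequality states that $\rho^2I(f)\ge1$, and equality holds only for normal densities (Carlen (1991)).

(ii) Sufficiency is the calculation of Basu and Lindsay (1994), Subsection 3.1. For necessity, rescale so that $\sigma=1$ and the kernel is $k_h$, with $h>0$ arbitrary. The location component of the hypothesis reads
$$TV'=a_1V'+a_2(xV'-1),\qquad(a_1,a_2)\ne(0,0).$$
Take $u=1_{(t,\infty)}$. By Lemma 4.2,
$$0\le\langle Tu,V'\rangle=\langle u,TV'\rangle=(a_1+a_2t)f(t)$$
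for every $t$. So $a_2=0$. By Lemma 4.1, $k_h$ is transparent for $f$ for all $h$, and by (i) $f$ is normal.

Now take the standard normal member of the family, with the kernel $k$. We have $EW'(x+Z)=cx$ and $I(g)=c$. Also $0\le W''\le1$, because $g$ is log-concave and $W''(y)=1-\operatorname{Var}(Z\mid Y=y)$.

The scale score of the smoothed model is $g''/g=W'^2-W''$. By hypothesis its expectation at $x+Z$ is a polynomial in $x$. Since $EW''(x+Z)=c$, the function $\operatorname{Var}W'(x+Z)$ is also a polynomial. It is bounded by $v$, and so is constant. Averaging over $X$ shows that this constant is $I(g)-c^2=c(1-c)$.

Let $r(y)=W(y)-cy^2/2$. Then $|r'(y)|=|W'(y)-EW'(y+Z)|\le E|Z|$, and therefore
$$\frac1L\int_0^L\operatorname{Cov}\{Z,W'(x+Z)\}\,dx=cv+\frac1L\operatorname{Cov}\{Z,r(L+Z)-r(Z)\}\to cv$$
as $L\to\infty$. The Cauchy–Schwarz inequality gives $c^2v^2\le v\,c(1-c)$, that is, $I(g)\operatorname{Var}Y\le1$. This is the equality case of the Cramér–Rao inequality, so $g$ is normal. Dividing characteristic functions shows that $k$ is normal. □

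For the normal kernel the classification extends to all dimensions, and to matrices $C$.

PROPOSITION 6.1. *Let $k$ be the $N(0,\Sigma)$ density on $\mathbb R^d$. Let $f$ be positive and continuously differentiable, with finite second moments and finite Fisher information matrix. If (2.2) holds for some matrix $C$, then $f$ is normal.*

PROOF. Put $P=I(g)$. The score identities
$$\nabla W(Y)=E[\nabla V(X)\mid Y]=E[\Sigma^{-1}Z\mid Y]$$
and (2.2) give $P=C\,I(f)$ and $E\{\nabla W(Y)Z^T\}=P\Sigma$. Integration by parts gives $E\{\nabla V(X)X^T\}=E\{\nabla W(Y)Y^T\}=\mathrm{Id}$, whence $C+P\Sigma=\mathrm{Id}$. The second moment matrix of $\nabla W(Y)-C\nabla V(X)-PZ$ is therefore
$$P-PC^T-P\Sigma P=P(\mathrm{Id}-C^T-\Sigma P)=0.$$
So $\nabla W(x+z)-Pz$ does not depend on $z$, and $\nabla W$ is affine. Hence $g$ is normal, and so is $f$. □

## 7. Some further issues

### 7.1 *Other disparities*

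The identity of the $MLE^*$ and the $MLE$ is exact. For other disparities, Corollary 6.2 of Basu and Lindsay (1994) gives full efficiency at $f_c$, with a fixed bandwidth, whenever the regularity conditions of their Theorem 6.1 hold. Those conditions involve third derivatives, and we have not verified them for general $k$.

### 7.2 *The gamma model*

Proposition 3.1(i) of that paper proposes additive gamma noise for the gamma model. If the unknown parameter is the shape, this kernel is not transparent. Up to constants the two scores are $\log x$ and $E\log(x+Z)$, and only the second stays bounded as $x\downarrow0$. The example of Section 2 shows that multiplicative beta noise is transparent when the unknown parameter is the scale.

### 7.3 *Limits of the classification*

Existence holds under (2.1) alone. Our proof of uniqueness uses both the ordering of the line and the log-concavity of the kernel. Apart from Proposition 6.1, we do not know the full set of transparent location models when either is absent.

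## References

Al Mohamad, D. (2015). Towards a better understanding of the dual representation of phi divergences, arXiv:1506.02166.

Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover, arXiv:1304.6133.

Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness, *Ann. Inst. Statist. Math.*, **46**, 683–705.

Carlen, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities, *J. Funct. Anal.*, **101**, 194–211.

Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems, *Ann. Statist.*, **23**, 199–220.

Ghosh, A. and Basu, A. (2014). The minimum S-divergence estimator under continuous models: the Basu–Lindsay approach, arXiv:1408.1239.

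Glaeser, G. (1963). Racine carrée d'une fonction différentiable, *Ann. Inst. Fourier*, **13**, 203–210.

Ibragimov, I. A. (1956). On the composition of unimodal distributions, *Theory Probab. Appl.*, **1**, 255–260.

Kalachev, G. and Sadov, S. (2017). On maximizers of convolution operators in $L_p$ spaces, arXiv:1712.08836.

Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **1**, 109–145.

Lu, H. (2026). Uniqueness of extremizing pairs and convergence of alternating maximization for the critical Hardy–Littlewood–Sobolev inequality, arXiv:2611.08222.

Maz'ya, V. and Shaposhnikova, T. (1999). On pointwise interpolation inequalities for derivatives, *Math. Bohem.*, **124**, 131–148.

Rioul, O. (2017). Yet another proof of the entropy power inequality, *IEEE Trans. Inform. Theory*, **63**, 3595–3599.

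Schriever, B. F. (1983). Scaling of order dependent categorical variables with correspondence analysis, *Internat. Statist. Rev.*, **51**, 225–238.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Inform. and Control*, **2**, 101–112.

Witsenhausen, H. S. (1974). Entropy inequalities for discrete channels, *IEEE Trans. Inform. Theory*, **20**, 610–616.
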